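# Clustering tensor block models from uninformative aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiway count data are often available only through low-order aggregates. If the expected aggregates are constant, each aggregate is pure noise. We ask what the aggregates reveal jointly. For a Poisson tensor block model of order $d$ observed through all its $q$-way aggregates, we determine the densities at which every model can be clustered consistently. The lower threshold is the same as for the full tensor. When $2q\le d+1$ there is also an upper threshold, above which the data are too dense to cluster, and we locate it without logarithmic factors. With independent labels and $2q\le d$, clustering is impossible, possible, impossible, and possible again as the density grows. For $d\ge4$, the same upper threshold governs the similarity matrix of a hypergraph block model, and it lies polynomially beyond the threshold for reconstructing the hypergraph. The proofs rest on a cut norm bound for Wick products of aggregates and on a chi-square bound for inserting a single count.

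## 1 Introduction

### 1.1 Background

In a Poisson tensor block model, an array $Y\in\mathbb Z_{\ge0}^{n\times\dots\times n}$ of order $d$ has independent entries with means $\rho S_{z_1(i_1)\dots z_d(i_d)}$. The task is to recover the membership vectors $z_k$. A standard first step is to sum $Y$ over all but $q$ of its modes.

Välimaa and Leskelä [17] quantified the benefit of this step. Each aggregated mode lowers the density needed by their spectral method by a factor $n^{1/2}$, as long as the aggregated core still separates the clusters. They also exhibited a parity core whose aggregates are constant, and on which aggregate spectral clustering fails.

For that core, with clusters of equal size, each of the matrices
$$\sum_kY_{ijk},\qquad \sum_jY_{ijk},\qquad \sum_iY_{ijk}$$
has independent and identically distributed entries. No one of them contains any information about the clusters. The three are dependent, however, because they count the same events. This paper asks when the clusters can be recovered from that dependence.

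### 1.2 Main contributions

Fix $2\le q<d$, put $K=\binom dq$, and define
$$\rho_*=\begin{cases} n^{-(d-q)-\frac{d+1-2q}{K-2}}, & 2q\le d+1,\\ \infty, & 2q\ge d+2.\end{cases}$$

First, we prove that the $q$-way aggregates allow consistent clustering for every separated core if and only if
$$n^{-(d-1)}\ll\rho\ll\rho_*.\tag{1.1}$$
For the three matrices above, this window is $n^{-2}\ll\rho\ll n^{-1}$. A denser tensor can therefore have less informative aggregates.

Second, we treat independent labels, where the cluster sizes fluctuate. For $2q\le d$ and a positive uninformative core there are three transitions, at $n^{-(d-1)}$, $\rho_*$ and $n^{-(q-1)}$. Between the last two, no estimator beats random guessing.

Third, we obtain the transition at $\rho_*$ for the similarity matrix of a hypergraph block model of order $d\ge4$, including the usual Bernoulli model.

### 1.3 Related work

Analyses of clustering from a similarity matrix, such as [8], use the signal in its expectation. The closest work that does not is by Bresler, Guo and Polyanskiy [3], who reconstruct the hypergraph itself from its projection and so transfer block model guarantees to the projected data. Bresler, Guo, Polyanskiy and Yao [4] showed that reconstruction of a uniform random hypergraph has threshold $\rho_{\rm rec}=n^{-(d-2)-2/(d+1)}$. Gong, Li and Xu [9] treated noisy projections. Our results show that clustering survives well beyond reconstruction. For $q=2$ the comparison is as follows.

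| $d$ | lower threshold | $\rho_{\rm rec}$ | $\rho_*$ |
|---|---|---|---|
| 3 | $n^{-2}$ | $n^{-3/2}$ | $n^{-1}$ |
| 4 | $n^{-3}$ | $n^{-12/5}$ | $n^{-9/4}$ |
| 5 | $n^{-4}$ | $n^{-10/3}$ | $n^{-13/4}$ |

The information that margins carry about an interaction is a classical topic for $2\times2$ tables [15, 19]. Recent high-dimensional work concerns planted cliques in projected hypergraphs [1] and the disappearance of higher cumulants in sums of random tensors [6]. We are not aware of an earlier upper density threshold for clustering from aggregates.

### 1.4 Organization

Section 2 defines the model, Section 3 states the results, and Section 4 discusses their scope and the origins of the methods. Section 5 contains the proofs. Three auxiliary lemmas are proved in Appendices A and B.

## 2 Tensor block model

### 2.1 Notation

Elements $e\in[n]^d$ are called cells. For a tensor $A$ and a set of modes $U\subset[d]$, the aggregate on $U$ is
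$$A^U_e=\sum_{g:\,g_U=e_U}A_g.$$
We regard any array indexed by $[n]^U$ as a tensor on $[n]^d$ that depends only on $e_U$. Products of tensors are entrywise. The Frobenius norm is $\|A\|_{\rm F}$, and the normalized cut norm is
$$\|A\|_\square=n^{-d}\max_{x_1,\dots,x_d\in\{\pm1\}^n}\Big|\sum_eA_e\prod_kx_k(e_k)\Big|.$$
By multilinearity, the maximum is the same over $x_k\in[-1,1]^n$.

Let $\mathcal I_U$ be the family of $q$-element subsets of $U$, and let $\mathcal I=\mathcal I_{[d]}$. For $B\subset\mathcal I$, let $V(B)$ be the union of its members, and let $\Pi(B)$ be the set of partitions of $B$. Constants $c,C$ may change between occurrences and never depend on $n$ or $\rho$.

### 2.2 Statistical model

Fix $r\ge2$ and a core $S\in[0,1]^{r\times\dots\times r}$. Given $z_1,\dots,z_d\in[r]^n$, the entries of $Y$ are independent Poisson variables with means
$$X_e=\rho S_{z_1(e_1)\dots z_d(e_d)}.$$
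We observe only $M=(Y^I)_{I\in\mathcal I}$. Its entries have means at most
$$\lambda=\rho n^{d-q}.$$
When $2q\le d+1$, the definition of $\rho_*$ says that
$$\rho^2n^{d-1}\lambda^{-K}=n^{2q-d-1}\lambda^{2-K}=(\rho_*/\rho)^{K-2}.\tag{2.1}$$

The loss $\ell(z,\hat z)$ is the fraction of misclassified indices, minimized over permutations of the labels. An estimator is *weakly consistent* if its loss tends to zero in probability. Random guessing has limiting loss $1-1/r$.

### 2.3 Cluster balance and core tensors

The clusters are *balanced* if each has size at least $\alpha n$ for a constant $\alpha>0$. A membership vector is an *equipartition* if each cluster has size $n/r$. Statements about equipartitions assume that $r$ divides $n$.

The core is *separated* if its $r$ slices along each mode are distinct. It is *positive* if $s_0=\min S>0$. It is *uninformative* if averaging it over any one mode gives a constant tensor, whose value we denote by $\bar s$.

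**Example 2.1.** With labels $\pm1$ and $0<\theta<1$, the parity core $S_{l_1\dots l_d}=(1+\theta l_1\cdots l_d)/2$ has all three properties. Up to scaling, $d=3$ and $\theta=1/3$ give the core of [17, Section 4.3].

## 3 Main results

### 3.1 Algorithm

The joint cumulant of $Y_e^{I_1},\dots,Y_e^{I_p}$, with repetitions allowed, is
$$X_e^{I_1\cup\dots\cup I_p}.\tag{3.1}$$
In particular, the $K$ observed entries through a cell $e$ have joint cumulant $X_e$. The algorithm fits these cumulants.

A *candidate* is a tensor $X'_e=\rho S'_{z_1'(e_1)\dots z_d'(e_d)}$ with arbitrary $S'\in[0,1]^{r\times\dots\times r}$ and $z_k'\in[r]^n$. Take commuting variables $t_I$ with $t_I^2=0$, and write $t_B=\prod_{I\in B}t_I$. The *Wick products* $W_{\mathcal F}(X')$ are the tensors defined by
$$\sum_{\mathcal F\subset\mathcal I}t_{\mathcal F}W_{\mathcal F}(X')=\exp\Big(\sum_{I\in\mathcal I}t_IY^I-\sum_{\emptyset\ne B\subset\mathcal I}t_BX'^{\,V(B)}\Big).\tag{3.2}$$
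They can be computed from $M$ and $X'$. For example, $W_\emptyset=1$, $W_{\{I\}}=Y^I-X'^I$, and $W_{\{I,J\}}=W_{\{I\}}W_{\{J\}}-X'^{\,I\cup J}$. Put
$$\omega=\max(\lambda,\rho^{1/K}),\qquad \varepsilon_v^2=n^{1-v}\omega^{\binom vq}.$$

**Algorithm 1.** Given $M$, $\rho$ and $r$, return the membership vectors of a candidate $\hat X$ that minimizes the following criterion.

(a) If $2q\le d+1$ or $\lambda\le n^{-1/4}$, use
$$\max_{U\subset[d],\,|U|\ge q}\ \frac{\|W_{\mathcal I_U}(X')\|_\square}{\varepsilon_{|U|}}.$$

(b) Otherwise, fix $I,J\in\mathcal I$ with $I\cup J=[d]$, and use
$$\frac{\|W_{\{I\}}(X')\|_\square+\|W_{\{J\}}(X')\|_\square}{\sqrt{\lambda n^{1-q}}}+\frac{\|W_{\{I,J\}}(X')\|_\square}{\rho n^{-1/4}}.$$

The algorithm does not need to know the core. It is an exhaustive search, and all our thresholds are statistical.

### 3.2 Consistency

**Theorem 3.1 (Weak consistency).** Assume that the core is separated, the clusters are balanced, and $n^{-(d-1)}\ll\rho\ll\rho_*$. Then Algorithm 1 is weakly consistent in every mode.

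### 3.3 Impossibility

**Theorem 3.2 (Upper threshold).** Let $2q\le d+1$, let the core be positive and uninformative, and let $z_1,\dots,z_d$ be independent uniform equipartitions. Let $\hat z_1$ be any estimator based on $M,\rho,S$ and $z_2,\dots,z_d$.

(i) There are $c,C>0$, depending only on $d$ and $S$, such that $\mathbb E\ell(z_1,\hat z_1)\ge c$ whenever $\rho\ge C\rho_*$ and $n\ge C$.

(ii) If $2q\le d$ and $\rho\gg\rho_*$, then $\ell(z_1,\hat z_1)\to1-1/r$ in probability.

**Corollary 3.3.** Weak consistency from $M$ is achievable for all separated cores and balanced clusters if and only if (1.1) holds.

These results come from an inequality that requires no block structure. Call a tensor *zero-sum* if summing it over any one mode gives zero. Let $Q_X$ be the law of $M$ when $\mathbb EY=X$.

**Theorem 3.4 (Information in the aggregates).** If all entries of $X$ and $X'$ are at least $\rho$, and $X'-X$ is zero-sum, then
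$$d_{\rm TV}(Q_X,Q_{X'})\le C\big(\lambda^{-1}+\lambda^{-K/2}\big)\|X'-X\|_{\rm F},$$
where $C$ depends only on $d$.

### 3.4 Independent labels and hypergraphs

**Theorem 3.5 (Three transitions).** Let $2q\le d$, let the core be separated, positive and uninformative, and let all labels be independent and uniform.

(i) Weak consistency is achievable if $n^{-(d-1)}\ll\rho\ll\rho_*$ or $\rho\gg n^{-(q-1)}$.

(ii) The loss of every estimator tends to $1-1/r$ in probability if $\rho\ll n^{-(d-1)}$ or $\rho_*\ll\rho\ll n^{-(q-1)}$.

In the hypergraph block model, $S$ is symmetric and there is one vector $z\in[r]^n$ of independent uniform labels. Each $d$-set $h\subset[n]$ independently occurs a Poisson number of times with mean $\rho S_{z(h)}$. The *similarity matrix* records how many hyperedges contain each pair of vertices.

**Theorem 3.6 (Similarity matrix).** Suppose that only the similarity matrix is observed, and define $\rho_*$ with $q=2$.

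(i) If $S$ is separated and (1.1) holds, then weak consistency is achievable.

(ii) If $d\ge4$, $S$ is positive and uninformative, and $\rho_*\ll\rho\ll n^{-1}$, then the loss of every estimator tends to $1-1/r$ in probability.

Both statements hold for Bernoulli hyperedges if also $\rho\ll n^{-d/2}$. For $d\ge4$, this range contains the transition at $\rho_*$.

## 4 Discussion

### 4.1 Clustering

Positivity cannot be dropped from Theorem 3.2. Take the parity core with $d=3$ and $\theta=1$. The true equipartitions then satisfy
$$\sum_{j,k}Y_{ijk}\big(z_2(j)-z_1(i)z_3(k)\big)=0\qquad\text{for every }i,$$
and these equations can be checked from $M$. Consider candidate equipartitions with loss at least $\epsilon$ in mode 2. Each of their equations gives coefficient $\pm2$ to at least $\epsilon n^2/4$ entries of mean $\rho$, so it holds with probability $O((\epsilon\rho n^2)^{-1/2})$. The $n$ equations are independent. A union bound over $8^n$ candidates gives consistency for all $\rho\gg n^{-2}$.

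We do not determine the behavior of a fixed core when $\rho\asymp\rho_*$, or the computational thresholds. For $q=2$ and $d\ge4$, the whole window (1.1) lies polynomially below $n^{-d/2}$. There, Kunisky's bounds [11] suggest that the parity core is hard even when the full data are observed.

### 4.2 Methods

Wick products [2] serve here as a version of signed subgraph counts [5] for dependent entries. We bound them by decoupling [7], symmetrization and contraction [12].

The difficulty in the lower bound is that the likelihood of $M$ is a sum over all tables with the given margins. We avoid evaluating it. An entropy comparison, in the spirit of entropy bounds for designs [13], shows that one extra count is usually not much more visible in $M$ than in the $K$ entries it changes. This step uses a Poisson de Bruijn identity of the kind found in [10, 14]. Infinite divisibility then suppresses the exceptional event, and convolution inequalities of Stam's type [16] extend the bound to nonconstant means.

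## 5 Proofs

We begin with an estimate used in both directions. Suppose $\lambda\le1$, and write an integer $v\in[q,d]$ as $v=(1-t)q+td$. Then $\rho n^{d-v}=\lambda^{1-t}\rho^t$, and convexity gives $\binom vq\le1-t+tK$. Consequently,
$$\rho n^{d-v}\le\omega^{\binom vq}.\tag{5.1}$$
If also $\beta=\rho/\lambda^K\le1$ and $v>q$, then $t\ge1/d$ and
$$\rho n^{d-v}\le\beta^{1/d}\lambda^{\binom vq}.\tag{5.2}$$

### 5.1 Deterministic analysis

Given true and estimated membership vectors and $\eta>0$, call a set $\{i:z_k(i)=l,\ \hat z_k(i)=l'\}$ *large* if it has at least $\eta n$ elements. A *large box* is a product of large sets, one from each mode. The average of a tensor $A$ over a large box has absolute value at most $\eta^{-d}\|A\|_\square$.

**Lemma 5.1.** Let $X$ and $\hat X$ be constant on the blocks of $(z_k)$ and $(\hat z_k)$, respectively. Suppose the true clusters are balanced and $\eta\le\alpha/r$. Suppose any two mode-$k$ slices of $X$ from different clusters differ somewhere by at least $\gamma$. If $|X-\hat X|<\gamma/2$ on every large box, then $\ell(z_k,\hat z_k)\le r^2\eta$.

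*Proof.* Every true cluster contains a large set. Suppose an estimated mode-$k$ cluster contained two. We could extend them, using the same sets in the other modes, to large boxes on which $\hat X$ agrees and $X$ differs by at least $\gamma$. This contradicts the hypothesis. The large sets therefore define a bijection between true and estimated clusters. At most $r^2\eta n$ indices lie outside them. ∎

### 5.2 Concentration of Wick products

A family of sets *covers the pairs* of $U$ if any two distinct elements of $U$ lie in a common member. This is vacuous when $|U|=1$.

**Lemma 5.2.** Let $A_1,\dots,A_p$ be independent arrays. Suppose $A_j$ is indexed by $[n]^{U_j}$ and has independent centered entries of variance at most $v_j$. If $U_1,\dots,U_p$ cover the pairs of a nonempty set $U\subset[d]$, then
$$\mathbb E\|A_1\cdots A_p\|_\square\le C_{d,p}\sqrt{n^{1-|U|}v_1\cdots v_p}.$$

*Proof.* See Appendix A. ∎

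**Proposition 5.3.** If $\lambda\le1$ and $\mathcal F\subset\mathcal I$ covers the pairs of a nonempty set $U\subset[d]$, then
$$\mathbb E\|W_{\mathcal F}(X)\|_\square\le C\sqrt{n^{1-|U|}\omega^{|\mathcal F|}}.$$

*Proof.* The case $\mathcal F=\emptyset$ is trivial. Regard $Y$ as a collection of points, with $Y_g$ points at cell $g$, and fix $e$. Let $\sigma$ be a collection of disjoint nonempty subfamilies of $\mathcal I$. Let $R_\sigma$ count the assignments of distinct points to the members $B\in\sigma$ in which the point of $B$ agrees with $e$ on $V(B)$.

The product $\prod_{I\in\mathcal G}Y_e^I$ counts assignments of points to the sets $I\in\mathcal G$, with coincidences allowed. Grouping by coincidences shows that it equals $\sum_{\sigma\in\Pi(\mathcal G)}R_\sigma$. Expanding (3.2) therefore gives
$$W_{\mathcal F}(X)_e=\sum_{\pi\in\Pi(\mathcal F)}\ \sum_{\sigma\subset\pi}R_\sigma\prod_{B\in\pi\setminus\sigma}\big(-X_e^{V(B)}\big).$$

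Fix $\pi$ with $p$ blocks. Color each point independently with a uniform block of $\pi$, and let $Y_B$ count the points of color $B$. The tensors $Y_B$ are independent and Poisson with mean $X/p$. Moreover, $\mathbb E[\prod_{B\in\sigma}p(Y_B)_e^{V(B)}\mid Y]=R_\sigma$. The contribution of $\pi$ to $W_{\mathcal F}(X)$ is thus
$$\mathbb E\Big[\prod_{B\in\pi}(pY_B-X)^{V(B)}\ \Big|\ Y\Big].\tag{5.3}$$
The factors are independent arrays with independent centered entries. By (5.1), their variances are at most $p\rho n^{d-|V(B)|}\le p\,\omega^{|B|}$. The sets $V(B)$ cover the pairs of $U$. Apply Jensen's inequality and Lemma 5.2, and sum over $\pi$. ∎

**Lemma 5.4.** If $2q\ge d+2$ and $I,J\in\mathcal I$ satisfy $I\cup J=[d]$, then
$$\|W_{\{I,J\}}(X)\|_\square=O_{\mathbb P}\big(\rho(1+\lambda^{-1})n^{-1/2}\big).$$

*Proof.* See Appendix A. ∎

### 5.3 Proof of Theorem 3.1

Put $\Delta=X-\hat X$ and fix $\eta>0$. By Lemma 5.1, it suffices to show that $\Delta=o_{\mathbb P}(\rho)$ on all large boxes. Each $\Delta^U$ is constant on such a box, and all bounds below are uniform over the boxes. From (3.2),
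$$W_{\mathcal F}(\hat X)=\sum_{\mathcal G\subset\mathcal F}\ \sum_{\pi\in\Pi(\mathcal F\setminus\mathcal G)}W_{\mathcal G}(X)\prod_{B\in\pi}\Delta^{V(B)}.\tag{5.4}$$
We may treat the subsequences using criteria (a) and (b) separately.

**Criterion (a).** Here $\lambda\to0$, so $\omega\to0$. By Proposition 5.3, the criterion is $O_{\mathbb P}(1)$ at $X$, and hence at $\hat X$. We prove by induction on $|U|\ge q$ that
$$\Delta^U=O_{\mathbb P}(\varepsilon_{|U|})\quad\text{on large boxes}.\tag{5.5}$$
Average (5.4), with $\mathcal F=\mathcal I_U$, over a large box. The left side is $O_{\mathbb P}(\varepsilon_{|U|})$. The right side has three kinds of terms.

1. The term with $\pi=\{\mathcal I_U\}$ equals $\Delta^U$.

2. Any other term having a block with $V(B)=U$ contains a further factor. This is an aggregate of $\Delta$, bounded by $\lambda$, or $W_{\mathcal G}(X)$ with $\mathcal G\ne\emptyset$, of cut norm $O_{\mathbb P}(\sqrt\omega)$. These terms total $o_{\mathbb P}(1)|\Delta^U|$.

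3. In each remaining term, every $V(B)$ is a proper subset of $U$. Form $U_0$ by deleting from $U$, for each $B\in\pi$, all elements of $V(B)$ except its smallest. Then $\min U\in U_0$ and $|U_0|\ge|U|-\sum_B(|V(B)|-1)$. No $V(B)$ contains two elements of $U_0$, so $\mathcal G$ covers the pairs of $U_0$. By Proposition 5.3 and the induction hypothesis, the square of the averaged term is $O_{\mathbb P}(1)$ times
$$n^{1-|U_0|}\omega^{|\mathcal G|}\prod_{B\in\pi}n^{1-|V(B)|}\omega^{|B|}\le\varepsilon_{|U|}^2.$$

When $|U|=q$, the third case has $\pi=\emptyset$, so the argument also covers the base case. This proves (5.5). Finally, the assumptions give
$$\varepsilon_d^2/\rho^2=\max\big((\rho n^{d-1})^{-1},\ n^{d+1-2q}\lambda^{K-2}\big)\to0.$$

**Criterion (b).** Lemmas 5.2 and 5.4 show that the criterion is $O_{\mathbb P}(1)$ at $X$ and hence at $\hat X$. Thus $\Delta^I$ and $\Delta^J$ are $O_{\mathbb P}(\sqrt{\lambda n^{1-q}})$ on large boxes. Averaging (5.4) with $\mathcal F=\{I,J\}$ gives $\Delta=O_{\mathbb P}(\rho n^{-1/4}+\lambda n^{1-q})$. This is $o_{\mathbb P}(\rho)$ because $\lambda n^{1-q}=\rho n^{d+1-2q}\le\rho/n$. ∎

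### 5.4 Inserting one count

The possible values of $M$ form an additive semigroup. Let $P_s$ be the law of $M$ when every cell has mean $s>0$. It is positive on the semigroup, and $P_s*P_{s'}=P_{s+s'}$. Let $\delta_e$ be the point mass at the aggregates of a single count at $e$, and put
$$\nabla_e=\delta_e-\delta_0,\qquad \nu_F=\sum_eF_e\nabla_e.$$
For signed measures, define
$$N_s(\mu)^2=\sum_m\frac{\mu(m)^2}{P_s(m)},\qquad \|\nu\|_s=N_s(\nu*P_s).$$

Let $M_1\sim P_s$ and $M_2\sim P_{s'}$ be independent, and let $f=\mu/P_s$ and $f'=\mu'/P_{s'}$. The density of $\mu*\mu'$ with respect to $P_{s+s'}$ is $\mathbb E[f(M_1)f'(M_2)\mid M_1+M_2]$. Jensen's inequality gives
$$N_{s+s'}(\mu*\mu')\le N_s(\mu)N_{s'}(\mu'),\qquad \|\nu*\nu'\|_{s+s'}\le\|\nu\|_s\|\nu'\|_{s'}.\tag{5.6}$$
In particular, $\|\nu\|_s$ is nonincreasing in $s$.

Now take $f=(\nabla_e*P_s)/P_s$, which has mean zero. The density of $\nabla_e*P_{js}$ is the conditional expectation of an average of $j$ independent copies of $f(M_1)$. Hence
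$$\|\nabla_e\|_{js}^2\le\|\nabla_e\|_s^2/j.\tag{5.7}$$
Finally, $\delta_e*P_s$ has density $\mathbb E[Y_e/s\mid M]$, so
$$\|\nu_F\|_s^2\le\|F\|_{\rm F}^2/s,\qquad \|\delta_e\|_s^2=1+\|\nabla_e\|_s^2\le1+1/s.\tag{5.8}$$

**Proposition 5.5.** For all $n$ and $\rho$, $\ \|\nabla_e\|_\rho^2\le C(\lambda^{-1}+\lambda^{-K})$.

*Proof.* Put $k=dK$. It suffices to prove
$$\|\delta_e\|_{(k+1)\rho}^2\le C\lambda^{-K}\qquad\text{when }\lambda\le1.\tag{5.9}$$
Indeed, replacing $\rho$ by $\rho/(k+1)$ then proves the proposition for $\lambda\le1$. For $\lambda>1$, apply (5.7) with $s=n^{q-d}$ and $j=\lfloor\lambda\rfloor$.

If $\beta=\rho/\lambda^K>1$, then (5.9) follows from (5.8). Assume from now on that $\beta\le1$, so that $\omega=\lambda$.

**Step 1: a local comparison function.** For $0<s\le\rho$, write $\tilde P_s=\delta_e*P_s$, with expectation $\tilde{\mathbb E}_s$. Define two functions of $M$ and a number:
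$$L_s=\frac{\tilde P_s}{P_s},\qquad \Lambda_s=\prod_{I\in\mathcal I}\frac{Y_e^I}{sn^{d-q}},\qquad Z_s=\mathbb E_{P_s}\Lambda_s.$$
Let $s=u\rho$. The moment–cumulant formula and (3.1) give
$$Z_s=\sum_{\pi\in\Pi(\mathcal I)}\prod_{B\in\pi}\frac{u\rho n^{d-|V(B)|}}{(u\lambda)^{|B|}}.$$
A singleton block contributes $1$. By (5.2), any other block contributes at most $u^{1-|B|}\beta^{1/d}$. Thus $1\le Z_s\le1+Cu^{-K}\beta^{1/d}$. Since $\int_0^\infty\log(1+x^{-K})\,dx<\infty$, a change of variables yields
$$\int_0^\rho\log Z_s\,ds\le C\rho\beta^{1/k}.\tag{5.10}$$

Apply the same formula to $\prod_I(Y_e^I)^2$. By (5.1), a block containing $j$ distinct sets $I$ contributes at most $\lambda^j$. Every partition therefore contributes at most $\lambda^K$, and
$$\mathbb E_{P_s}\Lambda_s^2\le C\lambda^{-K}\qquad\text{for }\rho/2\le s\le\rho.\tag{5.11}$$

**Step 2: entropy.** Let $H$ denote Shannon entropy. We have $\partial_sP_s=\sum_g(\delta_g*P_s-P_s)$. Translation preserves entropy, and all cells are equivalent by symmetry. Therefore
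$$\frac d{ds}H(P_s)=\sum_g\Big(-\sum_m(\delta_g*P_s)(m)\log P_s(m)-H(P_s)\Big)=n^d\,\tilde{\mathbb E}_s\log L_s.$$
To justify termwise differentiation, note that if $m$ has total count $j$, then $P_s(m)=c_ms^j\exp(-sn^d)$ with $1/j!\le c_m\le n^{dj}/j!$. The series thus converge locally uniformly, and $H(P_s)\to0$ as $s\to0$.

Let $h(x)$ be the entropy of a Poisson variable $\xi$ with mean $x$. The same calculation gives $h'(x)=\mathbb E\log((1+\xi)/x)$. Hence $\tilde{\mathbb E}_s\log\Lambda_s=Kh'(sn^{d-q})$, and
$$\int_0^\rho\tilde{\mathbb E}_s\log\frac{L_s}{\Lambda_s}\,ds=n^{-d}\big(H(P_\rho)-Kn^qh(\lambda)\big)\le0.\tag{5.12}$$
The inequality is subadditivity of entropy over the $Kn^q$ entries of $M$.

The function $\phi(x)=\log x+1/x-1$ is nonnegative, and it increases on $[1,\infty)$. Since $\tilde{\mathbb E}_s[\Lambda_s/L_s]\le Z_s$,
$$\tilde{\mathbb E}_s\,\phi(Z_sL_s/\Lambda_s)\le\log Z_s+\tilde{\mathbb E}_s\log(L_s/\Lambda_s).$$
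By (5.10) and (5.12), the left side is at most $C\beta^{1/k}$ for some $s\in[\rho/2,\rho]$. Fix this $s$. As $Z_s\ge1$, Markov's inequality gives
$$\tilde P_s(L_s>2\Lambda_s)\le C\beta^{1/k}.\tag{5.13}$$

**Step 3: suppressing the exceptional event.** Write $P_s=\mu_{\rm good}+\mu_{\rm bad}$. Here $\mu_{\rm bad}$ is the restriction of $P_s$ to the values that satisfy $L_s>2\Lambda_s$ after a count is inserted at $e$. By construction and (5.13),
$$\delta_e*\mu_{\rm good}\le2\Lambda_sP_s,\qquad N_s(\mu_{\rm bad})^2\le C\beta^{1/k}.$$
Among $k$ independent summands, either one is good or all are bad. Thus
$$P_s^{*k}\le k\,\mu_{\rm good}*P_s^{*(k-1)}+\mu_{\rm bad}^{*k}.$$
Convolving with $\delta_e*P_s$ gives
$$\delta_e*P_{(k+1)s}\le2k\,(\Lambda_sP_s)*P_{ks}+\tilde P_s*\mu_{\rm bad}^{*k}.$$
By (5.6), (5.8) and (5.11),
$$\|\delta_e\|_{(k+1)s}\le C\lambda^{-K/2}+C\sqrt{(1+1/s)\beta}\le C\lambda^{-K/2}.$$
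Monotonicity in $s$ proves (5.9). ∎

### 5.5 Proof of Theorem 3.4

**Lemma 5.6.** If $F$ is zero-sum, then $\|\nu_F\|_\rho\le C(\lambda^{-1}+\lambda^{-K/2})\|F\|_{\rm F}$.

*Proof.* We may assume $n\ge2$. The quadratic form $F\mapsto\|\nu_F\|_\rho^2$ is invariant under separate permutations of the indices in each mode. Its matrix entry at $(e,g)$ therefore depends only on the modes in which $e$ and $g$ agree. Such a matrix is a linear combination of Kronecker products of identity and all-ones matrices. It acts as a scalar on zero-sum tensors, so it suffices to prove the bound for one nonzero zero-sum tensor.

Choose $F=(1,-1,0,\dots,0)^{\otimes d}$. For $\lambda\le1$, use the triangle inequality and Proposition 5.5.

For $\lambda>1$, let $E_\pm$ be the sets of cells where $F=\pm1$. They have the same aggregates, so the convolution of $\delta_0+\nabla_e$ over $E_+$ equals that over $E_-$. Expanding this identity expresses $\nu_F$ as a signed sum of boundedly many convolutions, each of $j$ factors $\nabla_e$ with $2\le j\le2^{d-1}$. By (5.6) and Proposition 5.5, each has norm at most $\|\nabla_e\|_{\rho/j}^j\le C\lambda^{-j/2}\le C/\lambda$. ∎

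Now let $X,X'$ be any tensors with entries at least $s$. Put $F=X'-X$ and $Q_t=Q_{X+tF}$ for $t\in[0,1]$. In the convolution algebra of finite signed measures, $Q_t=\exp(\nu_X+t\nu_F)$. Hence $\partial_t^jQ_t=\nu_F^{*j}*Q_t$.

Also, $Q_t$ is the law of $M_1+M_2$ for independent $M_1,M_2$ with $M_1\sim P_s$. With $f=(\nu_F^{*j}*P_s)/P_s$, every event $A$ satisfies
$$\partial_t^jQ_t(A)=\mathbb E\big[f(M_1)\,\mathbb I\{M_1+M_2\in A\}\big].$$
The Cauchy–Schwarz inequality and (5.6) give
$$|\partial_t^jQ_t(A)|\le\|\nu_F\|_{s/j}^{\,j}\sqrt{Q_t(A)}.\tag{5.14}$$
Integrating with $j=1$, we obtain
$$d_{\rm TV}(Q_X,Q_{X'})\le\|\nu_F\|_s.\tag{5.15}$$
Theorem 3.4 follows from Lemma 5.6 with $s=\rho$. ∎

### 5.6 Proofs of Theorem 3.2 and Corollary 3.3

Write $z^{ab}$ for the vector $z$ with the labels of $a$ and $b$ exchanged.

**Lemma 5.7.** Let $z$ be a uniform equipartition or have independent uniform entries. Let $\tau(z,a,b)$ be the total variation distance between the laws of an observation under $z$ and under $z^{ab}$.

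(i) If $\max_{a,b}\mathbb E\tau(z,a,b)\to0$, then the loss of every estimator tends to $1-1/r$ in probability.

(ii) For equipartitions with $n\ge2r$, if $\tau\le1-c$ everywhere, then every estimator has expected loss at least $c/4$.

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.2.* Let $F$ be the change in $X$ caused by exchanging two labels of $z_1$. It is supported on two slices that are negatives of each other, so it sums to zero over mode 1. It sums to zero over the other modes because the core is uninformative and the clusters have equal sizes. Moreover,
$$\|F\|_{\rm F}^2\le2\rho^2n^{d-1}=2\lambda^2n^{2q-d-1}.$$
Theorem 3.4 at density $s_0\rho$, together with (2.1), gives
$$\tau^2\le C\big(n^{2q-d-1}+(\rho_*/\rho)^{K-2}\big).\tag{5.16}$$
When $2q\le d$, both claims follow from Lemma 5.7.

Suppose now that $2q=d+1$. Then $\lambda=\rho/\rho_*$ and $\|F\|_{\rm F}\le\sqrt2\lambda$. Lemma 5.6 gives a constant $\kappa=\kappa(d,S)$ such that $\|\nu_F\|_{s_0\rho/j}\le\kappa j$ for $1\le j\le s_0\lambda$. Since $j^j\le3^jj!$, inequality (5.14) yields
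$$|\partial_t^jQ_t(A)|\le(3\kappa)^jj!\sqrt{Q_t(A)}.$$
Put $T=\lceil6\kappa\rceil$. Taylor's formula with remainder of order $p\le s_0\lambda$ gives
$$Q_{t+1/T}(A)\le2\sqrt{Q_t(A)}+2^{-p},\qquad 0\le t\le1-1/T.$$
The $T$-fold iterate of $x\mapsto2\sqrt x+2^{-p}$ tends to zero as $x\to0$ and $p\to\infty$. We can therefore fix $p$ and $c\in(0,1/2)$, depending only on $T$, so that $Q_0(A)\le c$ implies $Q_1(A)\le1/2$ whenever $\lambda\ge p/s_0$. Then $Q_0(A)+Q_1(A^c)\ge c$ for every $A$, which means $\tau\le1-c$. Lemma 5.7(ii) completes the proof. ∎

*Proof of Corollary 3.3.* Sufficiency is Theorem 3.1. If (1.1) fails, then along a subsequence either $\rho n^{d-1}$ or $\rho_*/\rho$ is bounded. Take the parity core with $\theta\le1/2$, for which $s_0\ge1/4$ and $\|F\|_{\rm F}^2\le2\theta^2\rho^2n^{d-1}$. In the first case use (5.8) and (5.15), and in the second use Theorem 3.4. Both give $\tau\le C\theta$ with $C$ independent of $\theta$. Choose $\theta$ small and apply Lemma 5.7(ii). ∎

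### 5.7 Proof of Theorem 3.5

(i) The clusters are balanced with probability tending to one, so Theorem 3.1 covers the first range. For the second, fix a mode $k$ and a set $I\in\mathcal I$ containing it.

Write the empirical label frequencies in mode $j$ as $1/r+n^{-1/2}\gamma_j$. Since $S-\bar s$ is zero-sum, the block values of $X^I$ are
$$\lambda\bar s+\lambda n^{-(d-q)/2}\sum_{(l_j)_{j\notin I}}(S_l-\bar s)\prod_{j\notin I}\gamma_j(l_j).$$
The $\gamma_j$ converge in law to independent Gaussian vectors that are nondegenerate on the zero-sum subspace of $\mathbb R^r$.

Consider two mode-$k$ labels. By separation, some choice of the other labels in $I$ makes the difference of the two sums a nonzero multilinear form on these subspaces. Such a form is almost surely nonzero at the Gaussian limit. Hence, with limiting probability arbitrarily close to one for small $c$, the separation of $X^I$ in Lemma 5.1 is at least $c\lambda n^{-(d-q)/2}$.

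Choose a block array closest to $Y^I$ in cut norm. By Lemma 5.2, its distance from $X^I$ is $O_{\mathbb P}(\sqrt{\lambda n^{1-q}})$. This is $o_{\mathbb P}(\lambda n^{-(d-q)/2})$ because $\rho n^{q-1}\to\infty$. Apply Lemma 5.1 in order $q$.

(ii) Exchange the labels of $a$ and $b$ in mode 1, and split the change in $X$ into its two slices, $F=F_a+F_b$. Condition on $z_1$. Distinct cells $e,g$ of one slice differ in some mode $j\ge2$. Averaging over $z_j(e_j)$ annihilates $F_e$ and leaves $F_g$ unchanged, so $\mathbb EF_eF_g=0$. Therefore
$$\mathbb E\|\nu_{F_a}\|_{s_0\rho}^2\le\rho^2n^{d-1}\|\nabla_e\|_{s_0\rho}^2,$$
and likewise for $F_b$. By (5.15), (5.8) and Proposition 5.5,
$$\mathbb E\tau^2\le C\min\big\{\rho n^{d-1},\ \rho n^{q-1}+(\rho_*/\rho)^{K-2}\big\}.\tag{5.17}$$
This tends to zero in both ranges, so Lemma 5.7(i) applies. The other modes are treated identically. ∎

### 5.8 Proof of Theorem 3.6

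(i) Choose $d$ disjoint parts of $\lfloor n/d\rfloor$ vertices each, and let a cell consist of one vertex from each part. Let $Y_e^U$ count all hyperedges containing $\{e_k:k\in U\}$. For $|U|=2$ this is an entry of the similarity matrix. As candidates, use hypergraph block models with $r$ clusters and means in $[0,\rho]$, and define $X'^U$ by the same sums. These aggregates are constant on blocks and bounded by $\rho n^{d-|U|}$.

Identity (5.3) still holds, with "agrees with $e$ on $V$" replaced by "contains $e_k$ for all $k\in V$". Each factor in (5.3) is now a sum of at most $d!$ arrays with independent centered entries. To see this, classify hyperedges by the ranks that the vertices $e_k$, $k\in V(B)$, occupy in them. Given these ranks, a hyperedge contributes to at most one entry. Expanding the product proves Proposition 5.3. Section 5.3 then recovers the labels in each part up to a permutation.

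Repeat with a second choice of parts, one of which meets every original part in $\asymp n$ vertices. With probability tending to one, each intersection contains $\asymp n$ vertices of every cluster. Majority comparison on these intersections aligns the permutations.

(ii) In Section 5.4, take the cells to be the $d$-subsets of $[n]$. They are again equivalent by symmetry, and each contributes to $K$ observed entries. Under $P_s$, pairs within a cell that span $v$ vertices have joint cumulant $s\binom{n-v}{d-v}\asymp sn^{d-v}$. Normalize each factor of $\Lambda_s$ by $s\binom{n-2}{d-2}$. Then (5.10) and (5.11) hold with new constants, and (5.12) holds because $\binom n2\binom{n-2}{d-2}=K\binom nd$. Proposition 5.5 and (5.15) follow as before.

Exchanging the labels of $a$ and $b$ affects only hyperedges that contain exactly one of them. This splits $F$ as $F_a+F_b$. Given $z(a)$ and $z(b)$, the entries of $F_a$ at distinct hyperedges $h,h'$ are orthogonal, by averaging over a label in $h\setminus h'$. The same holds for $F_b$. This gives (5.17), and Lemma 5.7(i) applies.

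Finally, the Hellinger affinity between the Bernoulli and Poisson laws of mean $p$ is $1-O(p^2)$. The two hypergraph models are therefore at total variation distance $O(n^{d/2}\rho)$, which proves the Bernoulli statement. For $d\ge4$, we have $\rho_*\ll n^{-(d-2)}\le n^{-d/2}$. ∎

## Appendix A. Proofs of Lemmas 5.2 and 5.4

*Proof of Lemma 5.2.* Write $A=A_1\cdots A_p$ and $v=v_1\cdots v_p$. If $|U|=1$, bound the cut norm by the mean absolute entry.

Otherwise, use the triangle inequality to fix the coordinates outside $U$. Arrays with $U_j\cap U=\emptyset$ become independent scalars of mean absolute value at most $\sqrt{v_j}$. We may thus assume $U=[d]$. Symmetrizing the arrays one at a time costs a factor $2^p$, so we may also assume that all their entries are symmetric.

For $0\le k\le d$, put
$$\Phi_k=\mathbb E\max_{x_{k+1},\dots,x_d}\Big|\sum_eA_e\prod_{l>k}x_l(e_l)\Big|.$$
The entries of $A$ are orthogonal, so $\Phi_d\le\sqrt{n^dv}$. For $k\ge1$, let $G_a(x)$ be the part of the sum with $e_k=a$. Then
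$$\Phi_{k-1}=\mathbb E\max_x\sum_a|G_a(x)|.$$

Condition on the arrays with $k\notin U_j$. Denote their product by $A'$ and the conditional expectation by $\mathbb E'$. The processes $G_a$ are conditionally independent and symmetric. Two distinct cells with $k$th coordinate $a$ differ in some mode $l$, and some $U_j$ contains both $k$ and $l$. Their entries are therefore conditionally orthogonal, and
$$\mathbb E'G_a(x)^2\le\Big(\prod_{j:\,k\in U_j}v_j\Big)\sum_{e:\,e_k=a}(A'_e)^2.$$
The right side does not depend on $x$, and its expectation is at most $n^{d-1}v$. Hence $\mathbb E\max_x\sum_a\mathbb E'|G_a(x)|\le\sqrt{n^{d+1}v}$.

Let $\epsilon_a$ be independent uniform signs. Symmetrization and the contraction principle [12, Theorem 4.12] give
$$\mathbb E'\max_x\sum_a\big(|G_a|-\mathbb E'|G_a|\big)\le2\,\mathbb E'\max_x\Big|\sum_a\epsilon_a|G_a|\Big|\le4\,\mathbb E'\max_x\Big|\sum_a\epsilon_aG_a\Big|.$$
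By symmetry of the processes, the last expression has expectation $4\Phi_k$. Thus $\Phi_{k-1}\le\sqrt{n^{d+1}v}+4\Phi_k$. Iterating bounds $\mathbb E\|A\|_\square=n^{-d}\Phi_0$ as claimed. ∎

*Proof of Lemma 5.4.* Put $h=|I\cap J|\ge2$ and $v=\rho n^{d-h}\ge\lambda n$. Fix sign vectors $x_k$. For $g\in[n]^{I\cap J}$, let
$$a_g=\sum_{e:\,e_{I\cap J}=g}(Y_e-X_e)\prod_{k\in I\setminus J}x_k(e_k),$$
and define $b_g$ with $I$ and $J$ exchanged. The sum in the cut norm of $W_{\{I,J\}}(X)$ is $\sum_g\pm(a_gb_g-\mathbb Ea_gb_g)$. Its $n^h$ terms are independent.

Both $a_g$ and $b_g$ satisfy the Bernstein tail bound $2\exp(-t^2/(2(v+t)))$. At $t_0=8d\sqrt{n(v+n)}$, this is at most $2\exp(-2dn)$. With probability tending to one, none of these variables exceeds $t_0$ in absolute value, for any $g$ or any of the $2^{dn}$ choices of signs.

Set each variable to zero when its absolute value exceeds $t_0$. Since the fourth moments are at most $3v^2+v$, this changes $\mathbb Ea_gb_g$ by at most $C(v+1)\exp(-dn)$. The truncated variables have sub-Gaussian norm at most $C\sqrt{v+n}$, so their products have sub-exponential norm at most $w=C(v+n)$.

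By Bernstein's inequality [18, Theorem 2.8.1], the centered truncated sum exceeds $t$ in absolute value with probability at most
$$2\exp\big(-c\min\{t^2/(n^hw^2),\ t/w\}\big).$$
Take $t=Cwn^{(h+1)/2}$ with $C$ large, and apply a union bound over the signs. With probability tending to one,
$$\|W_{\{I,J\}}(X)\|_\square\le Cn^{-d}(v+n)n^{(h+1)/2}\le C\rho(1+\lambda^{-1})n^{-1/2}.\qquad∎$$

## Appendix B. Proof of Lemma 5.7

(i) Let $O$ be the observation. The prior is exchangeable, so the laws of $(z,O)$ and $(z^{ab},O)$ are at total variation distance $\mathbb E\tau(z,a,b)$.

Fix true labels $l,l'$ and an estimated label $j$. Put
$$u_a=\mathbb I\{z(a)=l\}-\mathbb I\{z(a)=l'\},\qquad w_a=\mathbb I\{\hat z(a)=j\},\qquad D=\frac1n\sum_au_aw_a.$$
Exchanging two true labels changes $D$ by at most $2/n$. Hence $\mathbb E[u_aw_aD]=\mathbb E[u_bw_aD]+o(1)$, uniformly in $a$ and $b$. Averaging over both indices gives
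$$\mathbb ED^2\le\mathbb E\Big|\frac1n\sum_bu_b\Big|+o(1)\to0.$$
Each estimated cluster thus meets all true clusters in equal numbers of indices, up to $o_{\mathbb P}(n)$. Every permutation of the labels classifies a fraction $1/r+o_{\mathbb P}(1)$ correctly.

(ii) Given $z$, choose distinct $a,b,i$ uniformly subject to $z(a)=z(i)\ne z(b)$. Suppose $a$ and $i$ are both classified correctly under an optimal permutation. Then the event $\{\hat z(a)=\hat z(i)\}$ holds if the truth is $z$ and fails if the truth is $z^{ab}$. Since $\tau\le1-c$,
$$\mathbb P_z(a\text{ or }i\text{ is misclassified})+\mathbb P_{z^{ab}}(a\text{ or }i\text{ is misclassified})\ge c.$$
By symmetry, each of $(z,a)$, $(z,i)$, $(z^{ab},a)$ and $(z^{ab},i)$ is a uniform equipartition paired with an independent uniform index. Averaging the last inequality gives $4\,\mathbb E\ell(z,\hat z)\ge c$. ∎
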